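# Constant Sign-Rank Is Universal for Randomized Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hatami, Hosseini, and Lovett showed that a boolean matrix of sign-rank 3 can have exponentially small discrepancy. We show that matrices of constant sign-rank can imitate every explicit communication problem. Given a total or partial function $f$ with circuits of size $s$, we construct a total function $F$ of constant sign-rank on $\mathrm{poly}(s)$ bits. The function $F$ reduces to $f$ with $O(\log s)$ bits of communication, and a randomized protocol of cost $c$ for $F$ yields one of cost $O(c^{1+\epsilon})$ for $f$. Discrepancy and the approximate $\gamma_2$ norm are preserved up to polynomial losses.

It follows that half-space membership in a fixed dimension can exhibit an exponential quantum advantage, can violate the log-approximate-rank conjecture, and can be hard while having large discrepancy.

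The main tool is a lifting theorem for the integer inner product in constant dimension. It says that a randomized protocol learns no more about an integer hidden in this gadget than it could learn from a few residues.

**Key words and phrases:** communication complexity, sign-rank, discrepancy, lifting theorems

## 1 Introduction

The *sign-rank* of $F:\{0,1\}^N\times\{0,1\}^N\to\{-1,1\}$ is the least rank of a real matrix whose entries have the signs $F(x,y)$. When it is constant, computing $F$ amounts to deciding whether Alice's point lies in Bob's half-space in a fixed dimension. Let $R(F)$ be the public-coin randomized communication complexity of $F$ with error $1/3$. The *discrepancy* of $F$ is

$$\mathrm{Disc}(F)=\min_\nu\max_{A,B}\left|\mathbb E_{(x,y)\sim\nu}\,F(x,y)1_A(x)1_B(y)\right|,$$

where $\nu$ ranges over input distributions.

Hatami, Hosseini, and Lovett [15] asked whether constant sign-rank guarantees an efficient randomized protocol, or at least large discrepancy. They ruled out both with a function of sign-rank 3 and discrepancy $2^{-\Omega(N)}$. Their theorem shows how hard such functions can be, but leaves open in which ways they can be hard. The basic examples behave alike:

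- Greater-than has randomized complexity $\Theta(\log N)$ and discrepancy $N^{-\Theta(1)}$ (see [15]).
- Point–line incidence over $N$-bit integers has randomized complexity $\Theta(\log N)$ and discrepancy $N^{-\Theta(1)}$ [13].
- Half-plane membership has randomized complexity $\Theta(N)$ and discrepancy $2^{-\Theta(N)}$ [1, 15].

In each case $R(F)=\Theta(\log(1/\mathrm{Disc}(F)))$. Every measure between these two, such as quantum communication complexity, therefore has the same order.

**Problem 1.1.** Is small discrepancy the only reason why a function of constant sign-rank can lack an efficient randomized protocol?

Constant sign-rank does exclude some behavior. For instance, it forces monochromatic rectangles of constant density [2]. This suggests a broader question.

**Problem 1.2.** Which separations in communication complexity can be witnessed by functions of constant sign-rank?

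We show that essentially every explicit separation from randomized communication, or from discrepancy, has such a witness. This includes separations that were proved only for partial functions.

A partial function $f:\{0,1\}^n\times\{0,1\}^n\to\{-1,1,*\}$ has *size* $s\ge\max(n,2)$ if a circuit of at most $s$ NAND gates decides whether $f(x,y)\neq *$ and, if so, computes $f(x,y)$. We assume that the domain of $f$ is nonempty.

Let $\gamma_2$ be the factorization norm (see Section 2). The *margin complexity* $\mathrm{mc}(f)$ is the least $\gamma_2(G)$ over real matrices $G$ with $f(x,y)G(x,y)\ge1$ on the domain of $f$. Requiring $1\le f(x,y)G(x,y)\le2$ instead defines the *approximate norm* $\tilde\gamma_2(f)$.

**Theorem 1.3 (Main Theorem).** *Fix $0<\epsilon\le1$. For every partial function $f$ of size $s$ there is a total function $F$ on $N$-bit inputs, with $n\le N\le s^{O(1)}$, that has sign-rank $O(\epsilon^{-2})$ and the following properties.*

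1. *The players' inputs to $F$ contain inputs $x$ and $y$ to $f$. There is a set of valid pairs on which $F=f(x,y)$, and $F=-1$ on all other pairs. Validity can be tested with one message of $O(\log(s/\delta))$ bits, so that valid pairs always pass and other pairs pass with probability at most $\delta$.*
2. *$R(F)=O(R(f)+\log s)$ and $R(f)=O(R(F)^{1+\epsilon})$.*
3. *$\mathrm{mc}(F)\le(s\cdot\mathrm{mc}(f))^{O(1)}$ and $\mathrm{mc}(f)\le(2\,\mathrm{mc}(F))^{O(1)}$. The same two bounds hold for $\tilde\gamma_2$.*

*The implied constants, except the one in the sign-rank, may depend on $\epsilon$.*

The input length grows polynomially and the sign-rank is a large constant. Theorem 1.3 therefore does not recover the sharp parameters of [15] for the particular separation proved there.

### 1.1 Connections to discrepancy and margin

Linial and Shraibman [21] proved that $\mathrm{mc}(F)=\Theta(1/\mathrm{Disc}(F))$. Set-disjointness has margin complexity $O(n)$, as the matrix $1-2|x\cap y|$ shows. Its randomized complexity is $\Omega(n)$ [16] and its approximate norm is $2^{\Omega(\sqrt n)}$ [24]. Applying Theorem 1.3 to it answers Problem 1.1 in the negative.

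**Corollary 1.4.** *There is a total function $F$ of constant sign-rank with $\mathrm{Disc}(F)\ge N^{-O(1)}$, while $R(F)=N^{\Omega(1)}$ and $\tilde\gamma_2(F)=2^{N^{\Omega(1)}}$.*

In learning terms, this is a class of half-spaces in fixed dimension that some kernel separates with inverse-polynomial margin. Yet approximating its labels pointwise requires exponentially large norm with every kernel.

### 1.2 Connections to other communication models

Item 1 of Theorem 1.3 transfers upper bounds in any model that can run the validity test and take a conjunction. Examples are quantum, one-way, Merlin–Arthur, and Arthur–Merlin protocols. Suppose that a family of partial functions of polynomial size is easy in such a model and lies outside $\mathrm{BPP}^{\mathrm{cc}}$, or outside $\mathrm{PP}^{\mathrm{cc}}$. By items 2 and 3, the same is true of a family of total functions of constant sign-rank. This applies, for example, to Klauck's separation of Arthur–Merlin communication from $\mathrm{PP}^{\mathrm{cc}}$ [18]. Here is another instance.

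**Corollary 1.5.** *There is a total function $F$ of constant sign-rank that has a one-way quantum protocol of cost $O(\log N)$, while $R(F)=N^{\Omega(1)}$.*

*Proof.* In the vector-in-subspace problem, Alice has a unit vector $x\in\mathbb R^n$ and Bob has an orthogonal projection $y$ of rank $n/2$. They must decide whether $yx=x$ or $yx=0$. Klartag and Regev [17] proved that this requires $\Omega(n^{1/3})$ bits of randomized communication.

Round the entries to $O(\log n)$ bits. Relax the promise to the following: $y$ is symmetric, both $\|y^2-y\|_F$ and $|\|x\|^2-1|$ are at most $0.01$, and $x^{\mathsf T}yx$ is at least $0.9$ or at most $0.1$. The resulting partial function has polynomial size and inherits the lower bound. To solve it, Alice sends $x$ as a state of $\lceil\log n\rceil$ qubits and Bob measures with the projection nearest to $y$. Now apply Theorem 1.3. □

### 1.3 Implications for approximate rank

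The log-rank conjecture holds at constant sign-rank, by the large rectangles of [2] and the protocol of Nisan and Wigderson [23]. Its randomized analogue was refuted by Chattopadhyay, Mande, and Sherif [10], using a function of polynomial size with $\gamma_2(f)=n^{O(1)}$ and $R(f)=\Omega(\sqrt n)$. The approximate rank of a total function $F$ is at most $(N\tilde\gamma_2(F))^{O(1)}$ [20]. Hence the analogue fails even at constant sign-rank.

**Corollary 1.6.** *There is a total function $F$ of constant sign-rank and approximate rank $N^{O(1)}$ with $R(F)=N^{\Omega(1)}$.*

### 1.4 Related work

The comparison of sign-rank with discrepancy goes back to Babai, Frankl, and Simon [4]. The first separations were found in [7, 25]. Sherstov [26] obtained discrepancy $2^{-\Omega(N)}$ at sign-rank $O(N)$, and [15] reduced the sign-rank to 3. Our Lemma 3.2 is a variant of the translation invariance behind the latter result. Göös, Harms, Richter, and Sofronova [13] used major and minor arcs, with a shift by a factorial, to obtain a related invariance for point–line incidence. Both papers bound the advantage of a single rectangle, whereas we also need to simulate an entire protocol.

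Gavinsky [11] recently gave the first exponential quantum advantage for a total function. He combined cheat sheets [3] with fully linear proofs on secret-shared data [6]. Le Gall [19] improved the bounds through a general passage from partial to total functions. Wang and Wu [27] used the approach to obtain efficient randomized protocols without large monochromatic rectangles. We borrow from this work the idea of certifying the promise by a shared proof with a cheap algebraic test. A cheat sheet hides that proof in a large table, and in Gavinsky's function the table look-up embeds the index function, which has large sign-rank. We hide the proof in two integers instead.

Our encoding of circuits adapts the NP-completeness proof for quadratic congruences by Manders and Adleman [22]. The validity test is the fingerprinting protocol for integer inner product [9]. Adding a large multiple of a square to a sign representation is a device used in [12]. Our simulation uses density-restoring partitions, as in Göös, Pitassi, and Watson [14], and two alternating levels of density, as in Chattopadhyay et al. [8].

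### 1.5 Proof overview

Unless stated otherwise, an interval denotes the set of integers in it. For positive integers $d$ and $H$, let

$$\mathcal X_{d,H}=[0,H)^d\times[0,H^2),\qquad \mathcal Y_{d,H}=[0,H)^d\times[-(d+2)H^2,(d+2)H^2].$$

For $X=(u,\alpha)$ and $Y=(v,\beta)$ define the gadget

$$g(X,Y)=\langle u,v\rangle-\alpha-\beta .$$

If $|z|\le H^2$, every choice of $u,v,\alpha$ extends to a unique solution of $g(X,Y)=z$. Let $\mu_z$ be the uniform distribution on these $H^{2d+2}$ solutions.

**Step 1: hiding the answer in a sign.** We encode the whole computation of $f(x,y)$ in one integer $z_1$. The computation is correct when a quadratic expression $\Phi(x,y,z_1)$ is divisible by a fixed number $M$, and then $f(x,y)=\operatorname{sign}(z_1)$. The residues of $z_1$ modulo small numbers can be made almost uniform. If the players receive $z_1$ through a gadget, it is then useless to them.

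**Step 2: certifying the congruence.** The players receive the quotient $z_2=\Phi/M$ through a second gadget. The identity $\Phi=Mz_2$ has constant rank and can be checked modulo a random small prime. We let $F=1$ when it holds and $z_1>0$.

Since $M$ has no small prime factors, the players could have computed the small residues of $z_2$ cheaply without the second gadget. It remains to show that this gadget reveals nothing else.

**Step 3: simulating the second gadget.** A *digit oracle* stores an integer $z$. On a query $q\ge2$, which costs $\log q$, it announces $z\bmod q$ and replaces $z$ by $\lfloor z/q\rfloor$.

**Theorem 1.7 (Lifting theorem).** *Let $0<\epsilon\le1$, $\kappa=\lceil40/\epsilon\rceil$ and $d=2\kappa+14$. There is a constant $C=C(\epsilon)$ such that the following holds whenever $c\ge1$ and $\log H\ge Cc^{1+\epsilon}$.*

*Let $\Pi$ be a deterministic protocol of cost $c$ on inputs $(x,X)$ and $(y,Y)$, where $x,y$ range over arbitrary sets, $X\in\mathcal X_{d,H}$ and $Y\in\mathcal Y_{d,H}$. Then there is a randomized protocol $\Pi'$ on inputs $x,y$, with access to a digit oracle, whose total cost is always at most $Cc^{1+\epsilon}$. For all $x,y$ and every stored integer $|z|\le H$, the output of $\Pi'$ is within total variation distance $1/20$ of $\Pi((x,\mathbf X),(y,\mathbf Y))$, where $(\mathbf X,\mathbf Y)\sim\mu_z$.*

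The usual lifting arguments need the gadget to be nearly uniform on all well-spread rectangles. This fails here, because $g$ can be biased modulo small primes and in its leading digits. We prove a substitute. On a well-spread rectangle, the number of partners of a typical input is almost determined by a few of its residues and leading digits. The players can then correct the bias by rejection sampling.

**Paper organization.** Section 2 contains the Fourier estimates. Section 3 constructs $F$. Section 4 derives Theorem 1.3 from Theorem 1.7, which is proved in Section 5.

## 2 Preliminaries

**Notation.** Logarithms are binary, and $\mathrm e(t)=\exp(2\pi it)$. We write $a\lesssim b$ for $a=O(b)$. Implied constants depend only on $\epsilon$ and $d$. Intervals of integers may have real endpoints, and $q\cdot I=\{qj:j\in I\}$. The output of a protocol is part of its transcript.

**The factorization norm.** For a complex matrix $G$, let $\gamma_2(G)$ be the least value of $\max_x\|a_x\|\cdot\max_y\|b_y\|$ over Hilbert space vectors with $G(x,y)=\langle a_x,b_y\rangle$. This norm bounds every entry and is submultiplicative under entrywise products. It does not increase when we take real parts, or delete or repeat rows and columns. If a randomized protocol of cost $c$ determines a number of modulus at most 1, then the matrix of expected values has norm at most $2^c$.

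**Cells.** Fix real side lengths $\ell_1,\dots,\ell_k>0$. For positive integers $q,r$, a *$(q,r)$-cell* is a nonempty subset of $\mathbb Z^k$ obtained by prescribing $X_i\bmod q$ and $\lfloor rX_i/\ell_i\rfloor$ for every $i$. Its *index* is $m=qr$, and its *corner* $X^0$ is its coordinatewise least point. The box $\prod_i[0,\ell_i)$ is a union of at most $m^k$ such cells.

*Rescaling* by $X\mapsto(X-X^0)/q$ maps a cell injectively into $\prod_i[0,\ell_i/m)$. In particular, a cell has at most $\prod_i\lceil\ell_i/m\rceil$ points.

**Frequencies.** Fix reals $1\le h_A,h_B\le H$ and put $\lambda=h_Ah_B$. By Dirichlet's theorem, each $\theta\in\mathbb R/\mathbb Z$ can be written as

$$\theta=p/q+\eta,\qquad \gcd(p,q)=1,\quad 1\le q\le H,\quad |\eta|\le1/(qH).$$

Fix a measurable choice of this representation, and let $r=\max(1,\lceil|\eta|\lambda\rceil)$. We say that $\theta$ has *type* $(q,r)$ and *height* $\mathrm{ht}(\theta)=qr$. Then $\mathrm{ht}(\theta)\le2H$ and $|\eta|\le\mathrm{ht}(\theta)/\lambda$.

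The frequencies of type $(q,r)$ have measure at most $2q/\lambda$. Summing over types, and then over dyadic ranges of heights, gives for $J\ge1$ and $\tau\ge3$

$$\lambda\int_{\mathrm{ht}\le J}d\theta\le2J^2,\qquad \lambda\int_{\mathrm{ht}>J}\mathrm{ht}(\theta)^{-\tau}d\theta\lesssim J^{2-\tau}.\tag{2.1}$$

The next lemma is a form of the double large sieve [5]. For a function $a$ on a box, put

$$\|a\|_{q,r}^2=\sum_D\Big(\sum_{u\in D}|a(u)|\Big)^2,$$

where $D$ ranges over the $(q,r)$-cells of the box.

**Lemma 2.1.** *If $\theta$ has type $(q,r)$, then all $a:[0,h_A)^d\to\mathbb C$ and $b:[0,h_B)^d\to\mathbb C$ satisfy*

$$\Big|\sum_{u,v}a(u)b(v)\,\mathrm e(\theta\langle u,v\rangle)\Big|\lesssim(qr)^{d/2}\|a\|_{q,r}\|b\|_{q,r}.$$

*Proof.* Split $ru_i/h_A=j_i+s_i$ and $rv_i/h_B=k_i+t_i$ into integer and fractional parts. Let $\xi=\eta\lambda/r^2$. Then $|\xi|\le1/r$, and $\xi=\pm1/r+\xi'$ with $|\xi'|\le1/r^2$. Hence

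$$\eta u_iv_i=\pm j_ik_i/r+\xi'j_ik_i+\xi j_it_i+\xi s_i(k_i+t_i).$$

Each of the last three terms is a product of a function of $u$ and a function of $v$, both bounded by 1. Expanding the exponential of these $3d$ terms in a power series gives

$$\mathrm e(\theta\langle u,v\rangle)=\mathrm e\Big(\frac{p\langle u,v\rangle}q\pm\frac{\langle j,k\rangle}r\Big)\sum_lc_l\phi_l(u)\chi_l(v),$$

where $|\phi_l|,|\chi_l|\le1$ and $\sum_l|c_l|\le\exp(6\pi d)$. The first factor depends only on the cells of $u$ and $v$. It is a submatrix of a Fourier matrix of $\mathbb Z_q^d\times\mathbb Z_r^d$, so its operator norm is at most $(qr)^{d/2}$. Apply this bound to the cell sums of $a\phi_l$ and $b\chi_l$, and sum over $l$. □

Now take $h_A=h_B=H$. Let $G$ be a matrix with rows $(x,X)$ and columns $(y,Y)$, where $X\in\mathcal X_{d,H}$ and $Y\in\mathcal Y_{d,H}$. Define

$$G_\theta(x,y)=H^{-2d-2}\sum_{X,Y}G((x,X),(y,Y))\,\mathrm e(\theta g(X,Y)).$$

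Fourier inversion gives

$$\mathbb E_{\mu_z}G((x,\mathbf X),(y,\mathbf Y))=\int G_\theta(x,y)\,\mathrm e(-\theta z)\,d\theta.\tag{2.2}$$

**Lemma 2.2.** *For every $d\ge1$ and every bounded measurable $\psi$,*

$$\gamma_2\Big(\int\psi(\theta)G_\theta\,d\theta\Big)\lesssim\gamma_2(G)\cdot\sup_\theta|\psi(\theta)|\,\mathrm{ht}(\theta)^{-d/2}.$$

*Proof.* A cell of $[0,H)^d$ of index $m\le2H$ has at most $(3H/m)^d$ points. By Lemma 2.1 and Cauchy–Schwarz, the matrix $E_\theta(u,v)=\mathrm e(\theta\langle u,v\rangle)$ has operator norm $O(H^d\,\mathrm{ht}(\theta)^{-d/2})$.

Write $G=\sum_i\phi_i(x,X)\chi_i(y,Y)$ with $\sum_i|\phi_i|^2\le\gamma_2(G)$ and $\sum_i|\chi_i|^2\le\gamma_2(G)$ everywhere. Set

$$a_x(i,u,\theta)=\sum_\alpha\phi_i(x,u,\alpha)\mathrm e(-\theta\alpha),\qquad b_y(i,v,\theta)=\sum_\beta\chi_i(y,v,\beta)\mathrm e(-\theta\beta).$$

By Parseval's identity, $a_x$ and $b_y$ have squared $L^2$ norms $O(\gamma_2(G)H^{d+2})$. The $(x,y)$ entry of the matrix in question is

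$$H^{-2d-2}\int\sum_{i,u,v}a_x(i,u,\theta)\,\psi(\theta)E_\theta(u,v)\,b_y(i,v,\theta)\,d\theta.$$

Absorbing $\psi(\theta)E_\theta$ into $b_y$ gives the required factorization. □

## 3 The construction

### 3.1 Encoding a circuit as a congruence

**Lemma 3.1.** *Let $f$ have size $s$ and let $K\ge1$ be an integer. There are integers $M,H,\sigma$ and integer-valued functions $t_A,t_B$ with the following properties. We have $\log M\le\mathrm{poly}(s,K)$, all prime factors of $M$ exceed $2^K$, and $H^2,|\sigma|,|t_A|,|t_B|\le M$. Put*

$$\Phi(x,y,z)=\zeta(\zeta-\sigma),\qquad\text{where }\zeta=t_A(x)+t_B(y)+z.$$

*(a) If $|z|\le4H^2$ and $M\mid\Phi(x,y,z)$, then $z\ne0$ and $f(x,y)=\operatorname{sign}(z)$. In particular, $f(x,y)\ne*$.*

*(b) For every $(x,y)$ in the domain of $f$ there is a random integer $\mathbf z_{x,y}$ that always satisfies $|\mathbf z_{x,y}|\le4^{-K}H^2$ and $M\mid\Phi(x,y,\mathbf z_{x,y})$. Moreover, $|\mathbb E\,\mathrm e(p\mathbf z_{x,y}/q)|\le2^{-K}$ whenever $q\le2^K$ and $q\nmid p$.*

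*Proof.* A bit $o$ is the NAND of bits $i_1,i_2$ if and only if $i_1+i_2+2o-o'-2=0$ for some bit $o'$. Write this equation for each gate. Add an equation saying that the gate which decides the promise has value 1. Let $L_1,\dots,L_k$ be the left-hand sides, so that $|L_i|\le3$ on boolean arguments.

Let $w\in\{0,1\}^m$ consist of the gate values, the slack bits $o'$, and $10K$ further *free* bits that occur in no equation. Let $w_{\mathrm{out}}$ be the gate indicating that $f=1$. With $D=16\cdot4^K$, define

$$L=2w_{\mathrm{out}}-1+\sum_{i=1}^kD^iL_i=\sum_{j=1}^ma_jw_j-\ell_A(x)-\ell_B(y).$$

If all $L_i$ vanish, then $L=f(x,y)\in\{-1,1\}$. Otherwise $\sum_iD^iL_i$ is a nonzero multiple of $D$, so $|L|\ge D-1$.

Put $S=D+\sum_j|a_j|+\max|\ell_A|+\max|\ell_B|$. Let $p_1,\dots,p_m$ be the first $m$ primes above $32m2^KS$, and let $M$ be their product. Bertrand's postulate gives $\log M\le\mathrm{poly}(s,K)$. Choose a power of two $H$ such that $\Gamma=H^2/(2\cdot4^K)$ lies between $M/(16S)$ and $M/(4S)$. Then $\Gamma$ is a positive integer.

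For integers $k_j\in[0,2^K)$ to be fixed below, set

$$b_j=\Big(\Big\lfloor\frac{\Gamma a_jp_j}M\Big\rfloor+k_j\Big)\frac M{p_j},\qquad\sigma=\sum_jb_j,\qquad t_A=\Gamma\ell_A,\qquad t_B=\Gamma\ell_B.$$

Then $|b_j-\Gamma a_j|\le2^KM/p_j\le\Gamma/(2m)$, and the stated size bounds follow from $\Gamma S\le M/4$. The integer $z(w)=\sum_jb_jw_j-t_A(x)-t_B(y)$ satisfies

$$|z(w)-\Gamma L|\le\Gamma/2.\tag{3.1}$$

Since $p_j\mid b_i$ for $i\ne j$, we have $p_j\mid\Phi$ exactly when $\zeta$ is congruent to $0$ or $b_j$ modulo $p_j$. Therefore $M\mid\Phi(x,y,z)$ if and only if $z\equiv z(w)\pmod M$ for some boolean $w$.

For (a), take such a $w$. We have $|z|\le4H^2=\Gamma D/2$ and $|z(w)|\le\Gamma(S-D+1/2)$. Thus $|z-z(w)|<M$, and so $z=z(w)$. By (3.1), $|L|\le(D+1)/2<D-1$. Hence $L=f(x,y)$, and (3.1) gives the sign of $z$.

For (b), give the gates and slack bits their correct values, choose the free bits uniformly, and let $\mathbf z_{x,y}=z(\mathbf w)$. By (3.1), $|\mathbf z_{x,y}|\le2\Gamma=4^{-K}H^2$. A free index $j$ has $b_j=k_jM/p_j$, so

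$$|\mathbb E\,\mathrm e(p\mathbf z_{x,y}/q)|^2=\prod_{j\text{ free}}\cos^2(\pi k_j\xi_j),\qquad\xi_j=\frac pq\cdot\frac M{p_j}.$$

This product does not depend on $(x,y)$. Since $\gcd(M,q)=1$ and $q\nmid p$, each $\xi_j$ is at distance at least $2^{-K}$ from the integers.

Choose the $k_j$ independently and uniformly. Summing a geometric series gives $|\mathbb E\,\mathrm e(k_j\xi_j)|\le1/2$, so each factor has mean at most $3/4$. There are at most $4^K$ pairs $(p\bmod q,q)$, and the sum of their products has mean at most $4^K(3/4)^{10K}\le4^{-K}$. Fix $k_j$ for which the sum is at most $4^{-K}$. □

### 3.2 The function $F$

Let $d$ be as in Theorem 1.7. Take $K=C_1n^2$, where the integer $C_1=C_1(\epsilon)$ is chosen large after all other constants. Apply Lemma 3.1, call its parameter $H_1$, and put $H_2=2^KM$.

Alice receives $(x,X_1,X_2)$ with $X_1\in\mathcal X_{1,H_1}$ and $X_2\in\mathcal X_{d,H_2}$. Bob receives $(y,Y_1,Y_2)$ with $Y_1\in\mathcal Y_{1,H_1}$ and $Y_2\in\mathcal Y_{d,H_2}$. Write $z_i=g(X_i,Y_i)$ and note that $|z_1|\le4H_1^2$. Define

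$$P=\Phi(x,y,z_1)-Mz_2,\qquad F=\operatorname{sign}\big(z_1-\tfrac12-4H_1^2P^2\big).$$

After repeating rows and columns, $F$ is a total function on $N=\mathrm{poly}(s)$ bits. Call a pair of inputs *valid* if $P=0$. On valid pairs $F=f(x,y)$ by Lemma 3.1(a), and on all other pairs $F=-1$.

Write $X_i=(u_i,\alpha_i)$ and $Y_i=(v_i,\beta_i)$. Then

$$\zeta=u_1v_1+a+b,\qquad\text{where }a=t_A(x)-\alpha_1,\quad b=t_B(y)-\beta_1.\tag{3.2}$$

Hence $P$ is a linear combination of the $d+6$ integers

$$1,\quad u_1,\quad a,\quad u_1^2,\quad u_1a,\quad a^2+M\alpha_2,\quad\text{and the coordinates of }u_2.$$

Alice knows these integers and Bob knows their integer coefficients. Thus $P$ has rank at most $d+6$, and $F$ has sign-rank at most $\binom{d+7}2+3=O(\epsilon^{-2})$.

A nonzero value of $P$ has at most $\mathrm{poly}(s)$ prime factors. To test validity, Alice picks one of the first $\mathrm{poly}(s)/\delta$ primes at random and sends it together with the residues of her $d+6$ integers. This proves item 1 of Theorem 1.3.

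### 3.3 The first gadget hides the input

For $(x,y)$ in the domain of $f$, let $\nu_{x,y}$ be the following distribution on $(X_1,Y_1)$: draw $z$ as $\mathbf z_{x,y}$, and then sample from $\mu_z$. Fix one pair $(x_0,y_0)$ in the domain and put $\nu=\nu_{x_0,y_0}$.

**Lemma 3.2.** *Every matrix $G$ on $\mathcal X_{1,H_1}\times\mathcal Y_{1,H_1}$ satisfies $|\mathbb E_{\nu_{x,y}}G-\mathbb E_\nu G|\lesssim2^{-K/2}\gamma_2(G)$.*

*Proof.* By (2.2), the difference is $\int\psi G_\theta\,d\theta$, where

$$\psi(\theta)=\mathbb E\,\mathrm e(-\theta\mathbf z_{x,y})-\mathbb E\,\mathrm e(-\theta\mathbf z_{x_0,y_0}).$$

If $\mathrm{ht}(\theta)\le2^K$, then $|\eta|\le2^K/H_1^2$. By Lemma 3.1(b), both expectations are then within $O(2^{-K})$ of $1$ if $q=1$, and of $0$ otherwise. For all other $\theta$ we use $|\psi|\le2$. Lemma 2.2 with $d=1$ completes the proof. □

## 4 The complexity of $F$ vs. the complexity of $f$

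We now prove items 2 and 3 of Theorem 1.3, assuming Theorem 1.7. Call $((x,X_1),(y,Y_1))$ *admissible* if $M\mid\Phi(x,y,z_1)$. Every sample from $\nu_{x,y}$ gives an admissible pair. For an admissible pair, the integer $z=\Phi/M$ satisfies $|z|\le42M\le H_2$. Every sample $(X_2,Y_2)$ from $\mu_z$ completes the pair to a valid one.

### 4.1 Randomized communication

The bound $R(F)=O(R(f)+\log s)$ follows from item 1. For the other direction, let $\Pi$ be a protocol for $F$ of cost $c=R(F)$. Since $R(f)\le n+1$, we may assume that $c\le n$.

For each value of the public coins, apply Theorem 1.7 to the second gadget, with $(x,X_1)$ and $(y,Y_1)$ as the remaining inputs. On an admissible pair, and with $\Phi/M$ stored in the oracle, the resulting protocol outputs $f(x,y)$ with probability at least $2/3-1/20$.

The players can answer the oracle queries themselves. Let $Q$ be the product of the moduli queried so far. Then $\log Q\le Cc^{1+\epsilon}\le K$, so $M$ is invertible modulo $Q$. The answers are determined by $M^{-1}\Phi\bmod Q$, and hence by the residues modulo $Q$ of the four integers $u_1,a,v_1,b$ in (3.2). On a query $q$, the players announce the next mixed-radix digit of each of these integers, using $4\lceil\log q\rceil$ bits. This gives an ordinary protocol $\Pi_1$ of cost $c_1=O(c^{1+\epsilon})$. It is defined on all pairs, admissible or not.

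To compute $f(x,y)$, sample $(X_1,Y_1)\sim\nu$ with public coins and run $\Pi_1$. For fixed $(x,y)$, the acceptance probabilities of $\Pi_1$ form a matrix of $\gamma_2$ norm at most $2^{c_1}$. By Lemma 3.2, using $\nu$ in place of $\nu_{x,y}$ changes the success probability by $O(2^{c_1-K/2})\le1/20$. The protocol thus succeeds with probability at least $2/3-1/10$. A constant number of repetitions gives $R(f)=O(c^{1+\epsilon})$.

### 4.2 Margin complexity and approximate norm

Let $\rho=\infty$ for $\mathrm{mc}$ and $\rho=2$ for $\tilde\gamma_2$. It suffices to find matrices whose entrywise product with the target function lies between $0.8$ and $\rho+0.2$ on its domain. For $\rho=\infty$ we then rescale. For $\rho=2$ we apply, entrywise, a fixed odd polynomial that maps the reals between $0.8$ and $2.2$ to reals between $1$ and $2$. Either step increases the norm at most polynomially.

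First let $G$ be optimal for $f$, with norm $\gamma$. Let $E$ be the matrix of acceptance probabilities of the validity test with $\delta=0.1/(\gamma+1)$. The matrix with entries $E\cdot(G+1)-1$ equals $G$ on valid pairs and is within $0.1$ of $-1$ elsewhere. Its norm is $(s\gamma)^{O(1)}$, which proves the upper bound for $F$.

Now let $G$ be optimal for $F$, with norm $\gamma\ge1$. Both measures of $f$ are at most $2^n$, so we may assume that $\gamma\le2^n$. Put $J=C_2\gamma$ for a large constant $C_2$, and form $G_\theta$ with respect to the second gadget.

For each reduced fraction $p/q$ modulo 1 with $q\le J$, let $G^{p/q}$ be the integral of $G_\theta$ over the frequencies of height at most $J$ whose chosen approximation is $p/q$. Lemma 2.2 gives $\gamma_2(G^{p/q})\lesssim\gamma$. Since $J\le2^K$, the number $M$ has an inverse $\overline M_q$ modulo $q$. Define, entrywise,

$$G'=\operatorname{Re}\sum_{p/q}\mathrm e(-p\overline M_q\Phi/q)\,G^{p/q}.$$

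By (3.2), each phase can be computed with $4\lceil\log q\rceil$ bits of communication. Hence $\gamma_2(G')\lesssim J^6\gamma$.

Fix an admissible pair and let $z=\Phi/M$. By (2.2), at this pair

$$\mathbb E_{\mu_z}G-G'=\operatorname{Re}\int\psi G_\theta\,d\theta.$$

Here $\psi=\mathrm e(-\theta z)$ at heights above $J$, and $\psi=\mathrm e(-\theta z)-\mathrm e(-pz/q)=O(J/H_2)$ at the other heights. By Lemma 2.2, the difference is $O(\gamma/J+\gamma J/H_2)$, which is at most $0.1$.

Finally, let $G''(x,y)=\mathbb E_\nu G'((x,\mathbf X_1),(y,\mathbf Y_1))$. Then $\gamma_2(G'')\le\gamma_2(G')\le(2\gamma)^{O(1)}$. By Lemma 3.2 and the choice of $K$, replacing $\nu$ by $\nu_{x,y}$ changes $G''(x,y)$ by at most $0.1$. So on the domain of $f$, each entry $G''(x,y)$ is within $0.2$ of an average of entries of $G$ at which $F=f(x,y)$. This completes the proof of Theorem 1.3. □

## 5 Proof of the lifting theorem

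We may assume that $\Pi$ has $2c$ rounds, in which the players alternately send one bit. Let $C_0$ be a large integer, and set

$$\omega=C_0c,\quad T=\lceil\omega^{10/\kappa}\rceil,\quad q_0=T!,\quad r_0=\omega^7,\quad m_0=q_0r_0,\quad U=H^{1/(10d)}.$$

Implied constants in this section do not depend on $C_0$. Note that $T\le\omega$ and $T\lesssim\omega^{\epsilon/4}$. Choosing $C$ large in terms of $C_0$ ensures that

$$U\ge(m_0\omega^6)^{2c}.\tag{5.1}$$

**States.** A state consists of public reals $h_A,h_B\le H$, the integer $z$ currently stored in the oracle, and sets

$$A\subseteq[0,h_A)^d\times[-W\lambda,W\lambda],\qquad B\subseteq[0,h_B)^d\times[-W\lambda,W\lambda],$$

where $\lambda=h_Ah_B$ and $W=d+2$. We always have $|z|\le H$. Alice knows $A$ and Bob knows $B$. Their elements represent original gadget inputs through public injective changes of coordinates. A *solution* is a pair in $A\times B$ with $g=z$.

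The *densities* are $\delta_A=|A|/(h_A^d\lambda)$ and $\delta_B=|B|/(h_B^d\lambda)$. Both are $O(1)$ when $h_A,h_B\ge1$. For a cell $D$ of $[0,h_A)^d$, let $A[D]$ be the fraction of $(u,\alpha)\in A$ with $u\in D$. We call $A$ *$(\Delta,\tau)$-spread* if $A[D]\le\Delta m^{-\tau}$ for all cells $D$ of index $m\le2H$. The same terms apply to $B$.

We describe a round in which Alice speaks. Since $g$ is symmetric, Bob's rounds are obtained by exchanging the roles. The state is *good* if the following hold.

- **(G1)** $A$ is $(\omega^{10},d-9)$-spread and $B$ is $(3^d,d-1)$-spread.
- **(G2)** There are at least $|A||B|/(10d\lambda)$ solutions.
- **(G3)** $h_A,h_B\ge H/U$ and $\delta_A,\delta_B\ge1/U$.

Initially $A=\mathcal X_{d,H}$, $B=\mathcal Y_{d,H}$ and $h_A=h_B=H$. Both sets are $(3^d,d)$-spread, both densities are at least 1, and there are $H^{2d+2}$ solutions. So the initial state is good.

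We need two lemmas, which are proved in Sections 5.2 and 5.3. A *coarse cell* is a $(q_0,r_0)$-cell of $\mathbb Z^{d+1}$ for the side lengths $(h_A,\dots,h_A,\lambda)$. Only $O(m_0^{d+1})$ coarse cells meet the range of $A$.

**Lemma 5.1 (Restoring spread).** *Assume (G3). Alice can discard $O(\omega^{-4}|A|)$ points and partition the rest of $A$ into pieces with the following properties. Each piece lies in one coarse cell, and her next bit in $\Pi$ is constant on it. Each piece has the form $X^0+qA'$, where for some integer $m_1\ge1$:*

1. *$q_0\mid q$ and $q\le q_0m_1$.*
2. *$A'\subseteq[0,h_A')^d\times[0,\lambda')$, with $h_A'=h_A/(m_0m_1)\ge H/U^4$ and $\lambda'=h_A'h_B$.*
3. *$A'$ is $(1,d-1)$-spread and has density $\delta_{A'}\ge\omega^{-4}m_1\delta_A$.*
4. *Given the coarse cell, $(X^0,q,m_1)$ can be described with $O(1+\log m_1)$ bits.*

For a cell $D$ of $[0,h_B)^d$ and $t\in\mathbb Z$, define

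$$n_{u,D}(t)=\frac\lambda{|B|}\,\#\{(v,\beta)\in B:\ v\in D,\ \langle u,v\rangle-\beta=t\}.$$

We write $n_u(t)$ when $D$ is the whole box.

**Lemma 5.2 (Invariance under translation).** *Assume (G1). All but an $O(\omega^{-4})$ fraction of the points $(u,\alpha)\in A$ are* typical, *meaning that:*

1. *$n_u(t)\le3T^2$ for all $t$.*
2. *$|n_u(t)-n_u(t')|\lesssim\omega^{-3}$ whenever $t\equiv t'\pmod{q_0}$ and $|t-t'|\le2\omega\lambda/r_0$.*
3. *$n_{u,D}(t)\lesssim\omega^7m^{9-d}$ for all $t$ and all cells $D$ of index $m\le2H$.*

*Moreover, every $E\subseteq A$ with $|E|\lesssim\omega^{-4}|A|$ satisfies $\sum_{(u,\alpha)\in E}\max_tn_u(t)\lesssim\omega^{-2}|A|$.*

### 5.1 The simulation

Suppose that the state is good. For $X=(u,\alpha)\in A$, let $\deg(X)$ be the number of solutions containing $X$, and put

$$w(X)=\lambda\deg(X)/|B|=n_u(z+\alpha).$$

Under a uniformly random solution, the law of Alice's input is proportional to $w$. By (G2), $\mathbb E_Aw\ge1/(10d)$.

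If $X$ is typical, $q_0\mid q$, and $1\le L\le2\omega\lambda/(qr_0)$, then Lemma 5.2(2) gives

$$\#\{Y\in B:\ g(X,Y)-z\in q\cdot[-L,L]\}=(2L+O(1))\frac{|B|}\lambda\big(w(X)+O(\omega^{-3})\big).\tag{5.2}$$

**Sampling a piece.** The players query $q_0$ and learn $z\bmod q_0$. Throughout the round, $z$ denotes the value stored before this query. They then repeat the following trial until one succeeds, at most $\lceil T^2\log^2\omega\rceil$ times.

Alice draws $X\in A$ uniformly. If $X$ was discarded, the trial fails and we set $\hat w(X)=0$. Otherwise she names its coarse cell, whose corner we call $X^c$. Bob computes

$$\hat w(X)=\min\Big(3T^2,\ \frac{m_0}{2\omega|B|}\,\#\Big\{Y\in B:\ g(X^c,Y)\equiv z\ (\mathrm{mod}\ q_0),\ |g(X^c,Y)|\le\frac{\omega\lambda}{r_0}\Big\}\Big)$$

and declares success with probability $\hat w(X)/(3T^2)$.

The difference $g(X,Y)-g(X^c,Y)$ is a multiple of $q_0$ of absolute value at most $d\lambda/r_0$. Also $|z|\le H\le\lambda/m_0$. So the set that Bob counts lies between the two sets in (5.2) with $q=q_0$ and $L=(\omega\pm(d+1))\lambda/m_0$. Using also Lemma 5.2(1), every typical point that was not discarded satisfies

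$$|\hat w(X)-w(X)|\lesssim w(X)/\omega+\omega^{-3}.$$

The other points form an $O(\omega^{-4})$ fraction of $A$. They contribute $O(\omega^{-2})$ to $\mathbb E_A(w+\hat w)$, by the last part of Lemma 5.2 and the bound $\hat w\le3T^2$. Therefore

$$\mathbb E_A|\hat w-w|\lesssim\omega^{-1}\,\mathbb E_Aw.$$

Each trial thus succeeds with probability $\Omega(T^{-2})$, and all trials fail with probability $O(1/\omega)$. The accepted point has law proportional to $\hat w$. This is within total variation distance $O(1/\omega)$ of the law proportional to $w$.

**Updating the state.** Alice takes the piece $X^0+qA'$ that contains the accepted point. She announces its bit of $\Pi$ and $(X^0,q,m_1)$. The players query $q/q_0$, unless this equals 1. They now know $z\bmod q$, and the oracle stores $z'=\lfloor z/q\rfloor$.

Bob maps each $Y=(v,\beta)\in B$ to $(v,\beta')$, where

$$\beta'=\frac{(z\bmod q)-g(X^0,Y)}q.$$

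He keeps the points for which $\beta'$ is an integer with $|\beta'|\le W\lambda'$. They form $B'$. The new state is $(h_A',h_B,z',A',B')$.

For $X=X^0+q(u',\alpha')$ in the piece,

$$g(X,Y)-z=q\big(\langle u',v\rangle-\alpha'-\beta'-z'\big).$$

Since $|z'|\le H\le\lambda'$, we have $|\langle u',v\rangle-\alpha'-z'|\le(d+1)\lambda'$. It follows that

$$g(X,Y)-z\in q\cdot[-\lambda',\lambda']\ \Longrightarrow\ Y\text{ is kept}\ \Longrightarrow\ g(X,Y)-z\in q\cdot[-(2d+3)\lambda',(2d+3)\lambda'].\tag{5.3}$$

In particular, the solutions of the new state correspond bijectively to the old solutions whose first component lies in the piece.

**Conditions (G1) and (G2) are preserved.** Call $X$ *regular* if it is typical and $w(X)\ge1/\omega$. Under the law proportional to $w$, a point is irregular with probability $O(1/\omega)$. The same therefore holds for the accepted point. Since $\hat w$ is constant on each piece, the accepted point is uniform given its piece. So, except with probability $O(1/\omega)$, at least half of the chosen piece is regular. Assume that this is the case.

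As $q\lambda'\le\lambda/r_0$, we may apply (5.2) to both ends of (5.3). Every regular $X$ in the piece satisfies

$$\lambda'\deg(X)\le|B'|\le5d\,\lambda'\deg(X).\tag{5.4}$$

Summing the upper bound over the regular points proves (G2) for the new state. The lower bound gives $|B'|\ge\lambda'|B|/(\omega\lambda)$, which says that $\delta_{B'}\ge\delta_B/\omega$.

Now apply (5.3) and Lemma 5.2(3) to one regular point. For a cell $D$ of index $m\le2H$, they give

$$|B'|\cdot B'[D]\lesssim\frac{\lambda'|B|}\lambda\,\omega^7m^{9-d}.$$

Hence $B'[D]\lesssim\omega^8m^{9-d}$, and $B'$ is $(\omega^{10},d-9)$-spread. Together with Lemma 5.1(3), this is (G1) with the roles exchanged.

**Condition (G3) and the cost.** In each round as above,

$$\delta_{A'}\delta_{B'}\ge\omega^{-5}m_1\,\delta_A\delta_B.$$

The densities start at 1 or more and are always $O(1)$. So, after any number of rounds up to $2c$, the product of the numbers $m_1$ is at most $\omega^{12c}$ and each density is at least $\omega^{-12c}$. The side lengths have shrunk by a factor of at most $m_0^{2c}\omega^{12c}$. By (5.1), condition (G3) is preserved too.

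A trial costs $O(\log m_0)=O(T\log\omega)$ bits. The queries and the update cost $O(\log m_0+\log m_1)$ per round. The total cost is therefore

$$O(cT^3\log^3\omega)\le Cc^{1+\epsilon}.$$

The players abort if a step is undefined or if this budget would be exceeded. The cost bound then holds on every run, whatever the oracle answers.

**Correctness.** Consider an ideal process that draws $(\mathbf X,\mathbf Y)\sim\mu_z$ once. In each round it selects the piece containing the speaker's input and updates the state as above. It stops if that input was discarded. The bits it produces are those of $\Pi((x,\mathbf X),(y,\mathbf Y))$.

By the bijection following (5.3), given the history of the ideal process, its pair is a uniform solution of the current state. From a common good state, the ideal process and the simulation can therefore be coupled so that, except with probability $O(1/\omega)$, they choose the same piece and reach a good state. Over $2c$ rounds the failure probability is $O(1/C_0)\le1/20$. This proves Theorem 1.7. □

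### 5.2 Restoring spread

*Proof of Lemma 5.1.* Split $A$ according to the coarse cell and Alice's next bit. There are $O(m_0^{d+1})$ parts. From each part $S$ we extract pieces as long as $|S|\ge\omega^{-4}|A|m_0^{-d-1}$, and we discard what remains. This discards $O(\omega^{-4}|A|)$ points in all.

To extract a piece, rescale the coarse cell. The set now lies in the box $[0,\ell)^d\times[0,\ell h_B)$ with $\ell=h_A/m_0$. Its density $\delta=|S|/(\ell^{d+1}h_B)$ is at least $\omega^{-4}\delta_A$.

Call a cell of the current box *heavy* if it has index $2\le m\le2H$ and contains more than an $m^{-d}$ fraction of the current set. While a heavy cell exists, restrict to it and rescale. Such a step divides $\ell$ by $m$ and multiplies $\delta$ by more than $m$. Let $m_1$ be the product of the indices used so far.

We claim that $\ell\ge1$ throughout. This holds at the start. Whenever it holds, $\delta\le2^{d+1}$, and so $m_1\le2^{d+1}\omega^4/\delta_A\le U^2$. Hence $\ell\ge H/U^4$ and $\delta\ge U^{-2}$. A cell of index $m$ with $\ell<m\le2H$ has at most $\lceil\ell h_B/m\rceil\le2\ell h_B/m$ points. Since $H=U^{10d}$, its share of the current set is at most

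$$\frac2{m\delta\ell^d}\le\frac{2U^{4d+2}}{mH^d}\le m^{-d}.$$

So every heavy cell has $m\le\ell$, and the claim follows.

The density is bounded and at least doubles in each step, so the process stops. Let $A'$ be the final set, and remove its preimage from $S$ as a piece. Composing the rescalings gives the form $X^0+qA'$, items 1 and 2, and the density bound.

If $D$ is a cell of $[0,h_A')^d$ of index $m$, then $D\times[0,\lambda')$ is a union of at most $m$ cells of index $m$. None of these is heavy, so $A'[D]\le m^{1-d}$ for $m\le2H$. Finally, naming a cell of index $m\ge2$ takes $O(\log m)$ bits, which gives item 4. □

### 5.3 Invariance under translation

*Proof of Lemma 5.2.* All expectations are over a uniform $(\mathbf u,\boldsymbol\alpha)\in A$. Let $\pi$ be the law of $\mathbf u$. Define

$$\phi_D(u,\theta)=\frac1{|B|}\sum_{(v,\beta)\in B,\ v\in D}\mathrm e\big(\theta(\langle u,v\rangle-\beta)\big),\qquad\Lambda_{D,J}(u)=\lambda\int_{\mathrm{ht}>J}|\phi_D(u,\theta)|\,d\theta.$$

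Then $n_{u,D}(t)=\lambda\int\phi_D(u,\theta)\mathrm e(-\theta t)\,d\theta$ and $|\phi_D|\le B[D]$. By (2.1),

$$n_{u,D}(t)\le2J^2B[D]+\Lambda_{D,J}(u).\tag{5.5}$$

We first bound $V=\mathbb E|\phi_D(\mathbf u,\theta)|^2$ for a fixed $\theta$ of type $(q,r)$ and height $k=qr$. The quantity $V$ is the sum in Lemma 2.1 with

$$a(u)=\pi(u)\overline{\phi_D(u,\theta)},\qquad b(v)=\frac{1_D(v)}{|B|}\sum_{\beta:(v,\beta)\in B}\mathrm e(-\theta\beta).$$

By (G1) and Cauchy–Schwarz,

$$\|a\|_{q,r}^2\le\omega^{10}k^{9-d}V,\qquad\|b\|_{q,r}^2\le3^dk^{1-d}B[D].$$

Lemma 2.1 now gives $V\lesssim\omega^{10}k^{10-d}B[D]=\omega^{10}k^{-2\kappa-4}B[D]$. By Minkowski's inequality and (2.1),

$$\mathbb E\,\Lambda_{D,J}(\mathbf u)^2\lesssim\omega^{10}J^{-2\kappa}B[D].\tag{5.6}$$

Let $\Lambda$ denote $\Lambda_{D,T}$ when $D$ is the whole box. Also put

$$\Psi(u)^2=\sum_{qr\le2H}(qr)^{8\kappa-2}\sum_{(q,r)\text{-cells }D}\Lambda_{D,(qr)^4}(u)^2.$$

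Since $T^\kappa\ge\omega^{10}$ and $\sum_{q,r}(qr)^{-2}<\infty$, estimate (5.6) gives $\mathbb E\Lambda^2\lesssim\omega^{-10}$ and $\mathbb E\Psi^2\lesssim\omega^{10}$. By Markov's inequality, all but an $O(\omega^{-4})$ fraction of the points satisfy

$$\Lambda(u)\le\omega^{-3}\qquad\text{and}\qquad\Psi(u)\le\omega^7.$$

We check that these points are typical.

Item 1 is (5.5) with $J=T$.

For item 2, the frequencies of height above $T$ contribute at most $2\Lambda(u)$ to the difference. A frequency of height at most $T$ has $q\mid q_0$ and $|\eta|\le T/\lambda$. It therefore satisfies $|\mathrm e(\theta t)-\mathrm e(\theta t')|\lesssim T\omega/r_0$. By (2.1), these frequencies contribute $O(T^3\omega/r_0)=O(\omega^{-3})$.

For item 3, use (5.5) with $J=m^4$. Since $4\kappa-1\ge d-9$, we get

$$n_{u,D}(t)\le2m^8\cdot3^dm^{1-d}+\omega^7m^{1-4\kappa}\lesssim\omega^7m^{9-d}.$$

Finally, (5.5) with $J=T$ gives

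$$\sum_{(u,\alpha)\in E}\max_tn_u(t)\le2T^2|E|+|A|\,\mathbb E\Lambda\lesssim\omega^{-2}|A|.\qquad\square$$

We do not know whether Theorem 1.3 holds with sign-rank 3. That would be optimal, since functions of sign-rank 2 have protocols of logarithmic cost [15]. We also do not know whether the exponent $1+\epsilon$ can be replaced by $1$, or whether $F$ inherits quantum lower bounds for $f$ beyond those given by $\tilde\gamma_2$.
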